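# Exact Parameter Conditions for the Regularized Smooth Approximation to the Maximum Eigenvalue Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Qi, Qi and Teo minimize the maximum eigenvalue over an affine space of symmetric matrices by exponential smoothing and Tikhonov regularization. Their convergence theorem needs a nonempty bounded solution set. We remove the boundedness and determine exactly how the smoothing parameter $\varepsilon$ and the regularization parameter $\tau$ may tend to zero. The minimizers converge to the least-norm solution of every solvable problem of dual singularity degree at most $d$ if and only if $\varepsilon=o(\tau^{1-2^{-d}})$. The dual estimates converge to the maximum-entropy dual solution of every solvable problem of primal singularity degree at most $p$ if and only if $\tau=o(\varepsilon^{1-2^{-p}})$. We also find the exact conditions for solvable problems of order $n\ge3$, and for dual convergence when the infimum is finite but possibly not attained. Under the first condition we prove a rate for the minimizers whose exponent is best possible in terms of the two degrees. For $\tau=\varepsilon$ and strictly complementary problems, that exponent is $1/4$.

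**Key words.** Maximum eigenvalue, exponential penalty, Tikhonov regularization, singularity degree, least-norm solution.

**AMS subject classifications.** 90C22, 90C25, 90C31

## 1 Introduction

Let $A_0,\dots,A_m$ belong to the space $\mathcal S_n$ of real symmetric matrices of order $n$, and write $\mathcal Ay:=\sum_{i=1}^m y_iA_i$ and $A(y):=A_0+\mathcal Ay$. We study the problem

$$\nu:=\inf_{y\in\mathbb R^m}\lambda_1(A(y)),\tag{1}$$

where $\lambda_1$ is the largest eigenvalue. We always assume that $\nu$ is finite. The problem is *solvable* if its solution set $\Omega_0$ is nonempty, and $y^*$ then denotes the solution of least norm. By the minimax theorem,

$$\nu=\max\{\langle A_0,X\rangle:\ X\succeq0,\ \operatorname{tr}X=1,\ \mathcal A^*X=0\}.\tag{2}$$

Let $\Lambda$ be the solution set of this dual problem. Let $X^*$ be the unique maximizer over $\Lambda$ of the entropy $H(X):=-\operatorname{tr}(X\ln X)$.

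Chen, Qi, Qi and Teo [6] approximate (1) by the smooth convex function

$$\theta_\varepsilon(y):=\varepsilon\ln\operatorname{tr}e^{A(y)/\varepsilon},\qquad 0\le\theta_\varepsilon(y)-\lambda_1(A(y))\le\varepsilon\ln n.\tag{3}$$

Its gradient is

$$\nabla\theta_\varepsilon(y)=\mathcal A^*X_\varepsilon(y),\qquad X_\varepsilon(y):=e^{(A(y)-\theta_\varepsilon(y)I)/\varepsilon}.\tag{4}$$

Since $\theta_\varepsilon$ may have no minimizer when $\Omega_0$ is unbounded, they add a Tikhonov term. We give this term its own weight and put

$$y_{\varepsilon,\tau}:=\operatorname*{argmin}_y\Big\{\theta_\varepsilon(y)+\frac\tau2\|y\|^2\Big\},\qquad X_{\varepsilon,\tau}:=X_\varepsilon(y_{\varepsilon,\tau}).\tag{5}$$

The convergence theorems [6, Thms. 4.2, 4.3] rest on work of Auslender [3]. They state that the minimizers, without and with regularization, stay bounded and approach $\Omega_0$. Both assume that $\Omega_0$ is bounded, so the case which motivated the regularization is left out. Neither gives a limit or a rate.

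In the version of [6] that we follow, the Tikhonov term is printed with no vanishing weight. Such a weight is needed: for $A(y)=\operatorname{Diag}[y-2,2-y]$ the minimizers would otherwise tend to $1$ instead of $2$. We read the method of [6] as the case $\tau=\varepsilon$.

For $\tau=0$, convergence of the whole trajectory was proved by Cominetti and San Martín [7] for linear programs. The semidefinite case was treated by Ferreira, Oliveira and Silva [9] and by López and Ramírez [13]; see [5] for recent results on more general entropies. By (4), this trajectory exists only if (2) has a positive definite feasible point. Inertial dynamics with vanishing smoothing are studied in [1].

For $\tau>0$, the classical comparison argument for viscosity methods (see Attouch [2]) and (3) give $y_{\varepsilon,\tau}\to y^*$ when $\varepsilon=o(\tau)$. When $\tau$ is proportional to $\varepsilon$, (5) is a one-parameter regularization of a saddle point problem. Convergence without a rate is then in the line of Hartung [11], and we do not claim it as new. These arguments do not reach the range $\varepsilon/\tau\to\infty$.

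We find the full admissible range. Let $(\varepsilon,\tau)\to(0,0)$ along any sequence. In each row below, the conclusion holds for every problem of the class *if and only if* the sequence satisfies the condition. The three singularity degrees are positive integers, defined in Section 2.

| Class of problems | Conclusion | Condition |
|---|---|---|
| solvable, dual degree $\le d$ | $y_{\varepsilon,\tau}$ bounded | $\varepsilon=O(\tau^{1-2^{-d}})$ |
| solvable, dual degree $\le d$ | $y_{\varepsilon,\tau}\to y^*$ | $\varepsilon=o(\tau^{1-2^{-d}})$ |
| solvable, primal degree $\le p$ | $X_{\varepsilon,\tau}\to X^*$ | $\tau=o(\varepsilon^{1-2^{-p}})$ |
| solvable, order $n\ge3$ | $y_{\varepsilon,\tau}\to y^*$ | $\varepsilon\ln(1/\tau)=o(\tau^{1-2^{2-n}})$ |
| solvable, order $n\ge3$ | $X_{\varepsilon,\tau}\to X^*$ | $\tau=o(\varepsilon^{1-2^{2-n}})$ |
| $\nu$ finite, feasibility degree $\le s$ | $X_{\varepsilon,\tau}\to X^*$ | $\tau=o(\varepsilon^{2^{s+1}-1})$ |

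Thus primal selection is governed by the dual degree, and dual selection by the primal degree. In the setting of the first row, with primal degree at most $p$, we also prove

$$\|y_{\varepsilon,\tau}-y^*\|\le C\big(\varepsilon\tau^{2^{-d}-1}+\tau^{1/(2^p-1)}\big)^{1/2}.$$

The two degrees are either both $1$ or both at least $2$, and in either case the exponent $1/2$ cannot be increased.

Our tools are the facial reduction of Borwein and Wolkowicz [4] and the error bound of Sturm [14]; see the survey [8]. Friedlander and Tseng [10] used Hölder error bounds in a similar way to estimate the distance of regularized solutions to the solution set. Our examples are built on the repeated-squaring pattern which shows that Sturm's bound is sharp.

Section 2 develops the estimates, and Section 3 proves sufficiency and the rate. Section 4 shows that the conditions and the exponent are exact. Section 5 treats graph bisection, and Section 6 concludes.

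**Notation:** We use the trace inner product, the Frobenius norm for matrices and the Euclidean norm for vectors. $\mathcal S_n^+$ is the positive semidefinite cone, and $\mathcal C_n$ is the set of its elements of trace one. The symmetric matrix $E_{ij}$ is defined by $\langle E_{ij},X\rangle=X_{ij}$, and $\oplus$ denotes a block diagonal sum. The parameters lie in $(0,1/2]$. Positive constants $c,C$ may depend on the problem and change from line to line, but they do not depend on $\varepsilon$ or $\tau$.

## 2 The estimates

Replacing $A_0$ by $A_0-\nu I$ does not affect (5), so we assume $\nu=0$ in all proofs. Put $L:=\operatorname{span}\{A_0,\dots,A_m\}$ and $H^*:=H(X^*)$. Then

$$\Omega_0=\{y:\ A(y)\preceq0\},\qquad\Lambda=\mathcal C_n\cap L^\perp.$$

For a subspace $N\subset\mathcal S_n$, let $\mathcal K(N):=N^\perp\cap\mathcal S_n^+$. We call $Z_1,\dots,Z_k\in N$ a *reducing sequence* if, starting from $V_0=\mathbb R^n$,

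- the compression of $Z_j$ to $V_{j-1}$ is positive semidefinite, with kernel $V_j\subset V_{j-1}$;
- $V_k$ is the range of some matrix in $\mathcal K(N)$.

By induction, every matrix in $\mathcal K(N)$ has its range in every $V_j$. A reducing sequence always exists. Indeed, one shrinks $V_j$ as long as possible, and when no step remains, the separation theorem gives a matrix in $\mathcal K(N)$ with range $V_j$. A sequence can be lengthened by appending zeros.

The *singularity degree* $\operatorname{sd}(N)$ is the least length $k\ge1$ of a reducing sequence. This is the usual notion, except that degree zero is counted as one. The *dual*, *primal* and *feasibility degrees* of (1) are, respectively,

$$\operatorname{sd}(L),\qquad\operatorname{sd}(L^\perp),\qquad\operatorname{sd}(\operatorname{Range}\mathcal A).$$

The dual degree is one if and only if the primal degree is one. Each statement says that $L$ and $L^\perp$ contain positive semidefinite matrices with complementary ranges. This holds under strict complementarity.

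We write $d,p,s$ for integer upper bounds on the three degrees, and set $q:=2^d$, $P:=2^p$, $Q:=2^s$.

The first lemma is due to Sturm [14]. We include a proof because we need the intermediate estimates.

**Lemma 2.1** *Fix a reducing sequence of length $k$ for $N$, and let $\Pi_j$ be the orthogonal projection onto $V_j$. For $X$ in a bounded subset of $\mathcal S_n^+$ and $r:=\operatorname{dist}(X,N^\perp)$,*

$$\operatorname{tr}(X-\Pi_kX\Pi_k)\le Cr^{2/2^k},\qquad\|X-\Pi_kX\Pi_k\|+\operatorname{dist}(X,\mathcal K(N))\le Cr^{1/2^k}.$$

*If the range of $X$ lies in $V_1$, then $\operatorname{dist}(X,\mathcal K(N))\le Cr^{2/2^k}$.*

**Proof.** Put $X_j:=\Pi_jX\Pi_j$ and $r_j:=\operatorname{dist}(X_j,N^\perp)$. Since $\Pi_jZ_{j+1}\Pi_j\succeq c(\Pi_j-\Pi_{j+1})$, we have

$$c\operatorname{tr}(X_j-X_{j+1})\le\langle Z_{j+1},X_j\rangle\le Cr_j.$$

In an orthonormal basis adapted to the subspaces $V_j$, the inequalities $X_{ab}^2\le X_{aa}X_{bb}$ now give $\|X_j-X_{j+1}\|\le C\sqrt{r_j}$. Hence $r_{j+1}\le C\sqrt{r_j}$, and $r_j\le Cr^{1/2^j}$. Summation gives the two bounds on $X-X_k$.

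By linear algebra, $X_k$ is within $Cr_k$ of some $Y\in N^\perp$ with range in $V_k$. If $\bar X\in\mathcal K(N)$ has range $V_k$, then $Y+Cr_k\bar X\in\mathcal K(N)$. This gives the distance bound. Under the last hypothesis $X_1=X$, so one square root is saved. □

The range of $X^*$ contains the range of every $\bar X\in\Lambda$. Otherwise $(1-t)X^*+t\bar X$ would have a new eigenvalue of exact order $t$ as $t\downarrow0$. All eigenvalues move by $O(t)$, so the entropy would increase by at least $ct\ln(1/t)-Ct>0$. In particular, every reducing sequence for $L$ ends at the range of $X^*$.

**Lemma 2.2** *Let $\omega(\tau):=\tau^{1/q}$. For $X\in\mathcal C_n$ and $r:=\operatorname{dist}(X,L^\perp)$,*

$$H(X)-H^*\le C\omega(\tau)(1+r/\tau)^{1/2}.\tag{6}$$

*If $n\ge3$, then (6) also holds with $\omega(\tau):=\tau^{2^{2-n}}\ln(1/\tau)$.*

**Proof.** Let $V$ be the range of $X^*$ and $\Pi$ the projection onto $V$. Put

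$$Y:=\Pi X\Pi,\qquad Y':=(I-\Pi)X(I-\Pi),\qquad t:=\operatorname{tr}Y'.$$

The matrix $Y+Y'$ is the average of $X$ and its conjugate by $2\Pi-I$. Concavity therefore gives

$$H(X)\le H(Y)+H(Y')\le H(Y)+t\ln(n/t).\tag{7}$$

By Lemma 2.1, $t\le Cr^{2/q}$, so the last term is at most $Cr^{1/q}$.

On matrices acting on $V$, the entropy is differentiable at $X^*$. If $G$ is its gradient there, then $H(Y)\le H^*+\langle G,Y-X^*\rangle$. By optimality of $X^*$, the function $\langle G,\cdot-X^*\rangle$ vanishes on the affine space of trace-one matrices in $L^\perp$ with range in $V$. The distance of $Y$ to this space is at most $C(\operatorname{dist}(Y,L^\perp)+t)\le Cr^{1/q}$. Thus $H(X)-H^*\le Cr^{1/q}$, which implies (6) because $q\ge2$.

Now let $n\ge3$. If $\operatorname{rank}X^*\ge2$, we may take $d=n-2$, and the second claim follows from the first. If $\operatorname{rank}X^*=1$, we may take $d=n-1$, so that $t\le Cr^{2^{2-n}}$. In this case $H(Y)=-(1-t)\ln(1-t)\le t$. Since $t\ln(1/t)\le t\ln(1/\tau)+\tau$, (7) gives $H(X)\le Ct\ln(1/\tau)+\tau$, and (6) follows. □

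We measure the quality of a point by $\psi_\varepsilon(y):=\theta_\varepsilon(y)-\varepsilon H^*$. Since $\langle X^*,A(y)\rangle=0$, (4) shows that $\psi_\varepsilon/\varepsilon$ is a relative entropy:

$$\frac{\psi_\varepsilon(y)}\varepsilon=-H^*-\langle X^*,\ln X_\varepsilon(y)\rangle\ \ge\ \frac12\|X_\varepsilon(y)-X^*\|^2.\tag{8}$$

Here we used the quantum Pinsker inequality [12]: the relative entropy of two matrices in $\mathcal C_n$ is at least half their squared distance in the trace norm.

A direct use of Sturm's bound would give the next lemma with $\varepsilon$ in place of $\varepsilon^2$. The square is needed for the sharp rate.

**Lemma 2.3** *Let (1) be solvable. For $y$ in a bounded set,*

$$\operatorname{dist}(y,\Omega_0)\le C\big(\varepsilon^2+\psi_\varepsilon(y)\big)^{1/P}.$$

**Proof.** Put $\delta:=(\varepsilon^2+\psi_\varepsilon(y))^{1/2}$ and

$$S:=\theta_\varepsilon(y)I-A(y)=-\varepsilon\ln X_\varepsilon(y)\succeq0.$$

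Both are bounded. Let $X_\varepsilon(y)=\sum_ix_iu_iu_i^T$ be a spectral decomposition. Set $a_i:=u_i^TX^*u_i$ and $l_i:=-\ln x_i\in[0,C/\varepsilon]$. Since $H^*\le-\sum_ia_i\ln a_i$, the identity in (8) gives

$$\frac{\psi_\varepsilon(y)}\varepsilon\ge\sum_iT_i,\qquad T_i:=a_i\ln\frac{a_i}{x_i}-a_i+x_i\ge0.$$

If $a_i\ge e\sqrt{x_i}$, then $T_i\ge a_il_i/2$, so $a_il_i^2\le CT_i/\varepsilon$. Otherwise $a_il_i^2\le l_i^2e^{1-l_i/2}\le C$. Hence

$$\langle X^*,S^2\rangle=\varepsilon^2\sum_ia_il_i^2\le C\delta^2.$$

With $\Pi$ the projection onto the range of $X^*$, it follows that $\|\Pi S\|\le C\delta$. We also have $0\le\theta_\varepsilon(y)=\varepsilon H^*+\psi_\varepsilon(y)\le C\delta$. Therefore $S':=(I-\Pi)S(I-\Pi)$ satisfies $\|S'+A(y)\|\le C\delta$, and so $\operatorname{dist}(S',L)\le C\delta$.

The first matrix of a reducing sequence for $L^\perp$ is a nonnegative multiple of an element of $\Lambda$. Its kernel thus contains $\ker X^*$, and hence the range of $S'$. The last part of Lemma 2.1 gives $T\in L\cap\mathcal S_n^+$ with $\|T+A(y)\|\le C\delta^{2/P}$.

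Write $-T-A(y)=tA_0+\mathcal Az$ with $|t|+\|z\|\le C\delta^{2/P}$. For small $\delta$, the point $\hat y:=(y+z)/(1+t)$ satisfies $A(\hat y)=-T/(1+t)\preceq0$ and $\|\hat y-y\|\le C\delta^{2/P}$. For $\delta$ bounded away from zero, the claim follows from the boundedness of $y$. □

## 3 A regularization method

In the proofs of this section, $y:=y_{\varepsilon,\tau}$, $X:=X_{\varepsilon,\tau}$ and $\psi:=\psi_\varepsilon(y)$. The optimality condition for (5) is $\mathcal A^*X=-\tau y$. By (4), $\theta_\varepsilon(y)=\langle A(y),X\rangle+\varepsilon H(X)$. Together these give

$$\psi+\tau\|y\|^2=\langle A_0,X\rangle+\varepsilon(H(X)-H^*).\tag{9}$$

We first record what holds with no relation between the parameters.

**Proposition 3.1** *As $(\varepsilon,\tau)\to(0,0)$, we have $\lambda_1(A(y_{\varepsilon,\tau}))\to\nu$, and all cluster points of $X_{\varepsilon,\tau}$ lie in $\Lambda$. In particular, $\limsup H(X_{\varepsilon,\tau})\le H^*$.*

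**Proof.** By (3), every fixed $y'$ satisfies

$$\lambda_1(A(y))+\frac\tau2\|y\|^2\le\lambda_1(A(y'))+\varepsilon\ln n+\frac\tau2\|y'\|^2.$$

Both terms on the left are nonnegative, so both tend to zero. Hence $\mathcal A^*X=-\tau y\to0$. Moreover, (9) gives $\langle A_0,X\rangle\ge-\varepsilon\ln n$. □

The main result uses the quantities

$$\kappa:=\frac{\varepsilon}{\tau^{1-2^{-d}}},\qquad\Delta:=\kappa+\tau^{1/(2^p-1)}.\tag{10}$$

**Theorem 3.2** *Let (1) be solvable, with dual degree at most $d$ and primal degree at most $p$. For each $\kappa_0$ there is $C$ such that, whenever $\kappa\le\kappa_0$,*

$$\|y_{\varepsilon,\tau}-y^*\|^2+\frac{\psi_\varepsilon(y_{\varepsilon,\tau})}\tau\le C\Delta.\tag{11}$$

*Along any sequence $(\varepsilon,\tau)\to(0,0)$ the following hold.*

*(a) If $\kappa$ is bounded, then $y_{\varepsilon,\tau}$ is bounded and $\operatorname{dist}(y_{\varepsilon,\tau},\Omega_0)\to0$.*

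*(b) If $\kappa\to0$, then $y_{\varepsilon,\tau}\to y^*$.*

*(c) If $\tau=o(\varepsilon^{1-2^{-p}})$, then $X_{\varepsilon,\tau}\to X^*$.*

*(d) If $n\ge3$, then (a) and (b) also hold with $\kappa$ replaced by $\varepsilon\ln(1/\tau)/\tau^{1-2^{2-n}}$, and (c) holds with $p$ replaced by $n-2$.*

**Proof.** Let $\omega$ be either function in Lemma 2.2, so that the corresponding $\kappa$ equals $\varepsilon\omega(\tau)/\tau$. Put

$$g:=-\langle A(y^*),X\rangle=-\langle A_0,X\rangle+\tau\langle y,y^*\rangle\ge0.$$

Then (9) becomes

$$\psi+g+\tau\langle y,y-y^*\rangle=\varepsilon(H(X)-H^*).\tag{12}$$

The matrices $A(y^*),A_1,\dots,A_m$ span $L$, so $\operatorname{dist}(X,L^\perp)\le C(g+\tau\|y\|)$. Dividing (12) by $\tau$ and applying Lemma 2.2, we get

$$\frac\psi\tau+\frac g\tau+\langle y,y-y^*\rangle\le C\kappa\Big(1+\frac g\tau+\|y\|\Big)^{1/2}.$$

The left side is at least $g/\tau+\|y\|-C$. Hence $g/\tau+\|y\|$ is bounded when $\kappa\le\kappa_0$. With Proposition 3.1 this proves (a). It also gives

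$$\frac\psi\tau+\|y-y^*\|^2\le C\kappa+\langle y^*,y^*-y\rangle.\tag{13}$$

Since $y^*$ is the projection of the origin onto $\Omega_0$, we have $\langle y^*,y^*-y\rangle\le\|y^*\|\operatorname{dist}(y,\Omega_0)$. For bounded $y$, Lemma 2.3 and Young's inequality therefore yield

$$\tau\langle y^*,y^*-y\rangle\le\frac12(\varepsilon^2+\psi)+C\tau^{P/(P-1)}.\tag{14}$$

As $\omega(\tau)\ge c\sqrt\tau$, we have $\varepsilon^2/\tau\le C\kappa^2\le C\kappa$. Inserting (14) into (13) proves (11), and (b) follows.

In (c), $y$ may be unbounded. However, $\langle y,y^*-y\rangle\le0$ if $\|y\|>\|y^*\|$. If $\|y\|\le\|y^*\|$, then (14) applies, and $\langle y,y^*-y\rangle\le\langle y^*,y^*-y\rangle$. In both cases (12) gives

$$\frac\psi{2\varepsilon}\le H(X)-H^*+\frac\varepsilon2+C\,\frac{\tau^{P/(P-1)}}\varepsilon.$$

By Proposition 3.1 and the hypothesis, $\psi/\varepsilon\to0$. Now (8) proves (c).

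Only the last assertion of (d) remains. If $\operatorname{rank}X^*=1$, then $\Lambda=\{X^*\}$ and Proposition 3.1 suffices. If $L\cap\mathcal S_n^+=\{0\}$, both degrees equal one. In the remaining case, start a reducing sequence for $L^\perp$ with $X^*$. Then $\dim V_1\le n-2$ and the final subspace is nonzero, so the primal degree is at most $n-2$. □

Taking $\tau=\varepsilon$ in (11) and using (8), we obtain the following improvement of [6, Thm. 4.3].

**Corollary 3.3** *If (1) is solvable, with $\Omega_0$ bounded or not, then*

$$\|y_{\varepsilon,\varepsilon}-y^*\|+\|X_{\varepsilon,\varepsilon}-X^*\|\le C\varepsilon^{\gamma},\qquad\gamma:=\frac1{2\max\{2^d,\,2^p-1\}}.$$

*Under strict complementarity one may take $\gamma=1/4$.*

**Remark.** The subproblems need not be solved exactly. By strong convexity, a point $\tilde y$ with $\|\nabla\theta_\varepsilon(\tilde y)+\tau\tilde y\|\le\tau\eta$ lies within $\eta$ of $y_{\varepsilon,\tau}$. So (a) and (b) hold for such points whenever $\eta\to0$.

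If $\Omega_0$ is empty, Proposition 3.1 forces $\|y_{\varepsilon,\tau}\|\to\infty$. The dual estimates still converge if $\tau$ decreases fast enough.

**Theorem 3.4** *Let $\nu$ be finite and the feasibility degree at most $s$. If $\varepsilon\to0$ and $\tau=o(\varepsilon^{2^{s+1}-1})$, then $X_{\varepsilon,\tau}\to X^*$.*

**Proof.** By Lemma 2.1, $X$ is within $C(\tau\|y\|)^{1/Q}$ of some $Y\succeq0$ with $\mathcal A^*Y=0$. By (2), $\langle A_0,Y\rangle\le0$. Young's inequality then gives

$$\langle A_0,X\rangle\le C(\tau\|y\|)^{1/Q}\le\tau\|y\|^2+C\tau^{1/(2Q-1)}.$$

By (9), $\psi/\varepsilon\le H(X)-H^*+C\tau^{1/(2Q-1)}/\varepsilon$. We conclude by Proposition 3.1 and (8). □

## 4 Exactness of the conditions

### 4.1 Basic calculation

All our examples use the following matrix, whose rows are numbered $0,\dots,k$:

$$M_k(a;v_0,\dots,v_k):=\begin{pmatrix}-a&v_1&v_2&\cdots&v_k\\ v_1&-v_0&&&\\ v_2&&-v_1&&\\ \vdots&&&\ddots&\\ v_k&&&&-v_{k-1}\end{pmatrix}.$$

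For $\alpha,\beta\ge0$, define $g_j=g_j(\alpha,\beta):=\alpha^{1-2^{-j}}\beta^{2^{-j}}$, with $g_0=\beta$. These numbers move monotonically from $\beta$ towards $\alpha$, and $g_j^2=\alpha g_{j-1}$.

**Lemma 4.1** *(a) If $\lambda\ge0$ and $M_k(a;v_0,\dots,v_k)\preceq\lambda I$, then*

$$|v_k|\le2(|a|+\lambda)^{1-2^{-k}}(|v_0|+\lambda)^{2^{-k}}.$$

*(b) For $\alpha,\beta>0$,*

$$M_k(a;g_0,\dots,g_{k-1},\pm g_k)\preceq\operatorname{Diag}[2k\alpha-a,\,-g_0/2,\dots,-g_{k-1}/2].$$

**Proof.** (a) Take $\alpha=|a|+\lambda$ and $\beta=|v_0|+\lambda$, so that every $g_j\ge\lambda$. The principal minors of order two give $v_j^2\le\alpha(|v_{j-1}|+\lambda)$. Thus $|v_{j-1}|\le2g_{j-1}$ implies $v_j^2\le3g_j^2$, and induction applies.

(b) In the quadratic form, use $2g_j|\xi_0\xi_j|\le2\alpha\xi_0^2+g_{j-1}\xi_j^2/2$. □

For $2\le j\le k$, put $F_j:=E_{jj}+E_{0,j-1}$ and $G_j:=E_{jj}-2E_{0,j-1}$. Then $F_j$ is orthogonal to every $M_k$, and $-G_j$ is the coefficient of $v_{j-1}$ in $M_k$. Both compress to $E_{jj}$ on a coordinate subspace that omits the index $0$ or $j-1$. These facts verify the reducing sequences below.

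**Example I.** Let $k=d$, $y=(x_0,\dots,x_k)$ and

$$A(y)=M_k(0;x_0,\dots,x_k)\oplus\operatorname{Diag}[x_k,-2x_k].$$

Here $\nu=0$ and $y^*=0$. The equations $X_{11}=0$ and $X_{jj}=2X_{0,j-1}$ force rows $1,\dots,k$ of any $X\in\Lambda$ to vanish. The remaining constraint says that the last two diagonal entries have ratio $2:1$.

Put $\varphi(t):=e^t+e^{-2t}$, whose minimizer is $t_*=\frac13\ln2$. Then $X^*$ is proportional to $\operatorname{Diag}[1,0,\dots,0,e^{t_*},e^{-2t_*}]$, and $H^*=\ln(1+\inf\varphi)$.

The sequence $E_{11},G_2,\dots,G_k$ is reducing for $L$, and $X^*,\,F_2+\dots+F_k$ is reducing for $L^\perp$. So the dual degree is at most $d$ and the primal degree is at most $\min\{2,d\}$.

**Example II.** Let $k=n-2\ge1$, $y=(x_0,\dots,x_k)$ and

$$A(y)=M_k(0;x_0,\dots,x_k)\oplus[-x_k].$$

This matrix has order $n$. As above, $\nu=0$, $y^*=0$ and $\Lambda=\{E_{00}\}$. With $\varphi(t):=e^{-t}$, we again have $H^*=\ln(1+\inf\varphi)$.

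**Example III.** Fix $b>0$. Let $y=(w_1,\dots,w_{p-1},w_p-b)$ and

$$A(y)=M_p(1;0,w_1,\dots,w_p)\oplus[0].$$

The order is $p+2$, we have $\nu=0$, and the only solution is $w=0$. The set $\Lambda$ consists of all matrices in $\mathcal C_{p+2}$ supported on the index $1$ and the last index. So $H^*=\ln2$, and the last diagonal entry of $X^*$ is $1/2$.

The reducing sequences $X^*,F_2,\dots,F_p$ and $E_{00},\,G_2+\dots+G_p$ show that the primal degree is at most $p$ and the dual degree is at most $\min\{2,p\}$.

For small $\beta>0$, take $w_j=g_j(\frac1{4p},\beta)$. Lemma 4.1(b) gives

$$A(y)\preceq\operatorname{Diag}[-\tfrac12,\tfrac\beta2,-\tfrac{g_1}2,\dots,-\tfrac{g_{p-1}}2,0].$$

The trace of the exponential is monotone in the semidefinite order, so this test point satisfies

$$\psi_\varepsilon(y)\le\beta+p\,\varepsilon e^{-c\sqrt\beta/\varepsilon},\qquad c\beta^{1/P}\le w_p\le\|w\|\le C\beta^{1/P}.\tag{15}$$

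**Example IV.** Let $y=(x_0,\dots,x_{s-1})$ and

$$A(y)=M_s(0;x_0,\dots,x_{s-1},1)\oplus[0].$$

By Lemma 4.1(b), the point $x_j=g_j(\alpha,\alpha^{1-Q})$ has $\lambda_1(A(y))\le2s\alpha$. Hence $\nu=0$. The sequence $E_{11},G_2,\dots,G_s$ shows that the feasibility degree is at most $s$. The set $\Lambda$ consists of all matrices in $\mathcal C_{s+2}$ supported on the index $0$ and the last index. The last diagonal entry of $X^*$ is again $1/2$.

The first two examples can be analyzed together.

**Lemma 4.2** *Put $\ell(\delta):=t_*$ in Example I and $\ell(\delta):=\ln(1/\delta)$ in Example II. Let $q=2^k$ and $R(\delta):=\ell(\delta)^q\delta^{1-q}$. For all small $\delta>0$, uniformly in $\varepsilon$:*

*(a) if $\psi_\varepsilon(y)\le\delta\varepsilon$, then $|x_0|\ge c\varepsilon R(\delta)$;*

*(b) there is $y$ with $\psi_\varepsilon(y)\le C\delta\varepsilon$ and $\|y\|\le C\varepsilon R(\delta)$.*

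**Proof.** (a) Let $\lambda\ge0$ be the largest eigenvalue of the block $M_k$. The hypothesis gives

$$(e^{\lambda/\varepsilon}-1)+\big(\varphi(x_k/\varepsilon)-\inf\varphi\big)\le C\delta.$$

Hence $\lambda\le C\delta\varepsilon$ and $x_k\ge\varepsilon\ell(\delta)/2$. By Lemma 4.1(a), $|x_0|+C\delta\varepsilon\ge c\varepsilon R(\delta)$. The claim follows because $R(\delta)\to\infty$.

(b) Take $x_j=g_j(\delta\varepsilon,\varepsilon R(\delta))$. Then $x_k=\varepsilon\ell(\delta)$, and $x_j\ge\varepsilon\ell(\delta)^2/\delta$ for $j<k$. By Lemma 4.1(b),

$$\operatorname{tr}e^{A(y)/\varepsilon}\le e^{2k\delta}+ke^{-\ell(\delta)^2/(2\delta)}+\varphi(\ell(\delta))\le1+\inf\varphi+C\delta.\qquad\square$$

### 4.2 Necessity

**Theorem 4.3** *For all $d,p,s\ge1$ and $n\ge3$, each parameter condition in Theorem 3.2(a)–(d) and Theorem 3.4 is necessary. More precisely, the corresponding class contains one problem for which the conclusion fails along every sequence $(\varepsilon,\tau)\to(0,0)$ that violates the condition.*

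**Proof.** We begin with the primal conclusions. In Example I or II, with $q=2^k$, choose $\delta\to0$ such that

$$\delta=\varepsilon\tau R(\delta)^2,\quad\text{that is,}\quad\delta^{2q-1}=\varepsilon\tau\,\ell(\delta)^{2q}.$$

By Lemma 4.2(b), the minimum of $\psi_\varepsilon+\frac\tau2\|\cdot\|^2$ is at most $C\delta\varepsilon$. Lemma 4.2(a), applied with $C\delta$, gives

$$\|y_{\varepsilon,\tau}\|\ge c\varepsilon R(\delta)=c\Big(\frac{\varepsilon\,\ell(\delta)}{\tau^{1-1/q}}\Big)^{q/(2q-1)}.$$

In Example I, $\ell$ is constant. In Example II we have $\tau\ge\varepsilon\tau\ge\delta^{2q}$ for small $\delta$, so $\ell(\delta)\ge c\ln(1/\tau)$. Since $y^*=0$, this proves necessity in (a), (b) and their versions in (d).

For (c), suppose that $\tau\ge c_0\varepsilon^{1-1/P}$ along a subsequence, and use Example III. The point $y_{\varepsilon,\tau}$ minimizes

$$J:=\frac{\psi_\varepsilon(y)}\tau-bw_p+\frac12\|w\|^2.$$

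The test point (15) with $\beta=\zeta\varepsilon$ has

$$J\le\big(\zeta/c_0-c\zeta^{1/P}+o(1)\big)\varepsilon^{1/P}.$$

For a small fixed $\zeta$, this is at most $-c\varepsilon^{1/P}$. Since $\psi_\varepsilon\ge0$, the minimizer has $w_p\ge c\varepsilon^{1/P}$. By Lemma 4.1(a), the largest eigenvalue $\lambda$ of its first block is at least $c\varepsilon$. The last diagonal entry of $X_{\varepsilon,\tau}$ is then at most

$$\frac1{1+e^{\lambda/\varepsilon}}\le\frac1{1+e^c}<\frac12.\tag{16}$$

Thus $X_{\varepsilon,\tau}\not\to X^*$. Taking $p=n-2$ settles the last part of (d).

For Theorem 3.4, suppose that $\tau\ge c_0\varepsilon^{2Q-1}$ along a subsequence, and use Example IV. Comparison with the point $x_j=g_j(\varepsilon,\varepsilon^{1-Q})$ gives

$$\tau\|y_{\varepsilon,\tau}\|^2\le C\varepsilon+C\tau\varepsilon^{2-2Q}\le C\tau\varepsilon^{2-2Q}.$$

So $|x_0|\le C\varepsilon^{1-Q}$ at the minimizer. Lemma 4.1(a) gives $1\le2\lambda^{1-1/Q}(|x_0|+\lambda)^{1/Q}$, where $\lambda$ is again the largest eigenvalue of the first block. Hence $\lambda\ge c\varepsilon$, and (16) applies. □

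Letting $d$ and $p$ range over all positive integers gives a statement free of degrees.

**Corollary 4.4** *A sequence $(\varepsilon,\tau)\to(0,0)$ gives $y_{\varepsilon,\tau}\to y^*$ for all solvable problems if and only if $\liminf(\ln\varepsilon/\ln\tau)\ge1$. It gives $(y_{\varepsilon,\tau},X_{\varepsilon,\tau})\to(y^*,X^*)$ for all solvable problems if and only if $\ln\varepsilon/\ln\tau\to1$.*

### 4.3 The rate

To show that (11) is sharp, we append a block that turns a displacement of size $\Delta$ into one of size almost $\sqrt\Delta$. The block preserves the bounds on both degrees.

**Theorem 4.5** *Let $d=p=1$ or $d,p\ge2$, let $\eta>0$, and define $\Delta$ by (10). There are $c>0$ and two solvable problems, of dual degree at most $d$ and primal degree at most $p$, with the following property. Whenever $\Delta\le c$, at least one of them satisfies*

$$\|y_{\varepsilon,\tau}-y^*\|\ge c\,\Delta^{1/2+\eta}.$$

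*In particular, the exponent $\gamma$ of Corollary 3.3 cannot be increased on this class.*

**Proof.** Choose $h\ge1$ such that $K:=2^h$ satisfies $K/(2K-1)\le1/2+\eta$. The two base problems are Example I, with $\sigma:=x_0$, and Example III, with $\sigma:=w_p$ and $b:=2h+2$. To each we append the block

$$B:=M_h(z;v_0,\dots,v_{h-1},\sigma).$$

The new coordinates of $y$ are $v=(v_0,\dots,v_{h-1})$ and $z+1$.

*Step 1: the enlarged problems.* Every solution has $z\ge0$. So $y^*$ is the old least-norm solution, completed by $v=0$ and $z=0$.

Any old solution can also be completed so that $B\prec0$, by taking $v_j=1$ and $z$ large. Hence $\nu=0$, the set $\Lambda$ is the old one padded with zeros, and $H^*$ is unchanged. In the reducing sequence for $L$, replace the first matrix $Z_1$ by $Z_1\oplus(-B)\in L$ with $B\prec0$. Pad all other matrices of both sequences with zeros. The sequences remain reducing, so both problems belong to the stated class.

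The point $y_{\varepsilon,\tau}$ minimizes

$$J:=\frac{\psi_\varepsilon(y)}\tau+z+\frac12\|y-y^*\|^2-bw_p,$$

where the last term is present only in the second problem.

We let $\Delta\to0$, and note that $\tau\le\Delta$ and $\varepsilon\le\sqrt\tau\,\Delta$. By (11), the minimizer satisfies $\sigma\to0$ and

$$\psi_\varepsilon(y)\le C\tau\Delta,\qquad-z\le\lambda:=\lambda_1(A(y))\le\varepsilon H^*+\psi_\varepsilon(y)\le C\sqrt\tau\,\Delta.\tag{17}$$

Let $\psi^0_\varepsilon\le\psi_\varepsilon$ be the function $\psi_\varepsilon$ of the base problem. Suppose that $\beta\ge\alpha\ge c\tau^{1/3}\Delta$ and $g_h(\alpha,\beta)=|\sigma|$. We may then complete the base variables by

$$v_j=g_j(\alpha,\beta),\qquad z=(2h+1)\alpha.\tag{18}$$

Lemma 4.1(b) gives $B\preceq-\frac\alpha2I$. Since $\alpha/\varepsilon\ge c\tau^{-1/6}$, the completed point satisfies

$$\psi_\varepsilon-\psi_\varepsilon^0\le(h+1)\varepsilon e^{-\alpha/(2\varepsilon)}=o(\tau\alpha).\tag{19}$$

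*Step 2: in one of the problems, the minimizer has $|\sigma|\ge c\Delta$.* If $\kappa\ge\tau^{1/(P-1)}$, use the first problem. By (17), $\psi_\varepsilon^0\le C\tau\kappa=C\tau^{1/q}\varepsilon$. Lemma 4.2(a) gives

$$|\sigma|\ge c\varepsilon\tau^{(1-q)/q}=c\kappa\ge c\Delta.$$

If $\kappa<\tau^{1/(P-1)}$, use the second problem. Take the test point (15) with $\beta=\zeta\tau^{P/(P-1)}$, where $\zeta$ is fixed. The exponential term in (15), divided by $\tau$, is at most $C\Delta\tau^{-1/2}\exp(-c\Delta^{-1/2})$. This is $o(\Delta)$ because $\Delta\le2\tau^{1/(P-1)}$.

Complete this point by (18), with both arguments of $g_j$ equal to $w_p$. Then $z-bw_p=-w_p$, and (19) gives

$$J\le(\zeta-c\zeta^{1/P})\tau^{1/(P-1)}+o(\Delta)\le-c\Delta$$

for small $\zeta$. At the minimizer, $J\ge-\lambda-bw_p$. Together with (17), this yields $\sigma=w_p\ge c\Delta$.

*Step 3: amplification.* At this minimizer put $\rho:=|\sigma|^{K/(2K-1)}$. Then $\rho\to0$, $g_h(\rho^2,\rho)=|\sigma|$, and

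$$\rho^2\ge c\Delta^{4/3}\ge c\tau^{1/3}\Delta.$$

Keep the base variables, and compare the minimizer with the completion (18) for $\alpha=\rho^2$ and $\beta=\rho$. Minimality and (19) give $z\le C\rho^2$. By (17), it follows that $|z|+\lambda\le C\rho^2$. Lemma 4.1(a), applied to $B$, now gives

$$\rho^{2-1/K}=|\sigma|\le C\rho^{2-2/K}(|v_0|+C\rho^2)^{1/K}.$$

Hence $|v_0|\ge c\rho-C\rho^2$. Therefore $\|y_{\varepsilon,\tau}-y^*\|\ge c\rho\ge c\Delta^{1/2+\eta}$.

Finally, for $\tau=\varepsilon$ we have $\Delta\ge\varepsilon^{2\gamma}$, and the case in Step 2 does not depend on $\varepsilon$. This proves the last assertion. □

## 5 A combinatorial application

The application in [6] is the max-cut relaxation. Requiring the two sides of the cut to have equal size leads to the bisection relaxation

$$\max\{\langle W,Y\rangle:\ \operatorname{diag}Y=\mathbf 1,\ \langle\mathbf 1\mathbf 1^T,Y\rangle=0,\ Y\succeq0\}.\tag{20}$$

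Here $n$ is even, $W$ is the Laplacian of a weighted graph, and $\mathbf 1$ is the vector of ones. With $Y=nX$, this is (2) for

$$A_0=nW,\qquad A_i=I-nE_{ii}\quad(1\le i\le n),\qquad A_{n+1}=\mathbf 1\mathbf 1^T.$$

Decreasing $y_{n+1}$ never increases $\lambda_1(A(y))$, so $\Omega_0$ is empty or unbounded. Moreover,

$$\frac{\partial\theta_\varepsilon}{\partial y_{n+1}}=\mathbf 1^TX_\varepsilon(y)\mathbf 1>0,$$

so $\theta_\varepsilon$ has no minimizer. Neither convergence theorem of [6] applies to this formulation, and there is no unregularized trajectory.

The matrix $(I-\mathbf 1\mathbf 1^T/n)/(n-1)$ is feasible for (2), and its range is the kernel of $A_{n+1}$. So $\nu$ is finite and the feasibility degree is one. By Theorem 3.4, if $\varepsilon\to0$ and $\tau=o(\varepsilon^3)$, then $nX_{\varepsilon,\tau}$ converges to the optimal solution $nX^*$ of (20), for every graph. If the infimum (1) is attained, then $\tau=\varepsilon$ suffices, and Corollary 3.3 gives a rate for both variables.

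## 6 Conclusions and future research

With $\tau=\varepsilon$, the regularized smoothing method of [6] converges on every solvable problem, at a Hölder rate, to the least-norm solution and the maximum-entropy dual solution. We determined exactly how far the two parameters can be separated, in terms of the singularity degrees or of the order $n\ge3$. We also found the best exponent of the primal error in terms of the degrees.

These statements are exact over classes of problems, and an individual problem may behave better. The examples of Theorem 4.5 grow in order as $\eta\to0$, so the best rate for fixed $n$ remains open. We also do not know the best rate for $X_{\varepsilon,\tau}$ alone.
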